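# APPROXIMATE SOLUTIONS TO EQUILIBRIUM PROBLEMS: UNIFORMLY CONTINUOUS SELECTIONS WITHOUT HÖLDER CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stably a single approximate solution can be selected for solvable, concave, parametric equilibrium problems with Lipschitz data on compact convex subsets of a unit ball. Let $\omega$ be a modulus of continuity on $[0,1]$ such that $\omega(1)=1$, $\omega(t)^2/t$ is nonincreasing and $\omega(t)\ge t^{1/40}$. We construct a separable reflexive Banach space in which the best modulus for such selections is $\omega$, up to absolute constants. Thus a space may admit uniformly continuous selections with a common modulus but admit no Hölder estimate. As an application, we obtain a space whose unit ball carries a bounded uniformly monotone operator but none of power type.

*2020 Mathematics Subject Classification:* 49K40, 46B20, 47H05, 54C65.

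*Key words and phrases:* Parametric equilibrium problems, Approximate solutions, Selections, Hölder continuity, Uniformly monotone operators.

## 1. INTRODUCTION

Optimization problems, variational inequalities and minimax problems can all be written as equilibrium problems, and a basic question is how their solutions react to changes in the data. Hölder estimates for exact solutions are usually derived from strong monotonicity of power type, which also makes the solution unique; see [1, 7].

Approximate solutions need no such hypothesis. Attouch and Wets [3] proved Lipschitz estimates for sets of approximate minimizers of convex functions. Li, Li and Chen [11] showed that, under concavity, the approximate solution sets of a parametric scalar equilibrium problem (PSEP) are Lipschitz in the Hausdorff metric. Their result holds in every normed space.

A computation, however, returns one point of the set, and the stability of that point depends on the space. Lipschitz selectors of convex sets do not exist in infinite dimensions [14]. In a uniformly convex space, the point of least norm is a uniformly continuous selector on bounded families; see [5, 6]. By Pisier's renorming theorem [12], such a space then also has a Hölder selector. Other convex regularizers give no further spaces, because a bounded uniformly convex function on the unit ball forces superreflexivity; see [10]. This leads to the following question. If approximate solutions in a space can be selected with some common modulus of continuity, can they be selected with a Hölder modulus?

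We show that the answer is no, and that the optimal modulus can be prescribed. For every modulus $\omega$ as in the abstract, we construct a reflexive space in which the problems of [11] posed in the unit ball have selections with modulus $C\omega$. In the same space, linear programs over simplices already require modulus $c\omega$. The optimal modulus may therefore be logarithmic, or may tend to zero arbitrarily slowly. It follows that the analogue of Pisier's theorem for monotone operators is false. We know of no earlier example of either phenomenon.

The construction starts from a free group acting on the circle. We build an invariant norm with an equivariant operator that is strongly monotone up to a prescribed error. We then transfer this operator to large finite graphs by percolation, and show that on these graphs the error cannot be removed.

Several ingredients have earlier sources. The invariant norm is modelled on the spaces of Pisier and Xu [13], and its operator comes from a saddle function as in Rockafellar [16]. The duality with weighted networks is in the spirit of Ball [4]. The graphs are those of Arzhantseva, Guentner and Špakula [2]. The lower bound uses flows of positive divergence, as in Block and Weinberger [8].

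Section 2 contains the construction and the main theorem. Section 3 applies it to optimization problems and variational inequalities.

## 2. SELECTIONS OF THE APPROXIMATE SOLUTION MAPPING TO (PSEP)

Let $X$ be a real normed space with closed unit ball $B_X$. Let $E\subset B_X$ be nonempty, compact and convex, let $M$ be a compact subset of a normed space, and let $f:E\times E\times M\to\mathbb R$. For $\epsilon\ge0$ and $\mu\in M$, let $S_\epsilon(\mu)$ be the set of $x\in E$ satisfying

$$\text{(PSEP)}\qquad f(x,y,\mu)+\epsilon\ge0,\qquad\forall y\in E.$$

As in [11], we assume:

- (A1) each $f(\cdot,y,\mu)$ is concave and upper semicontinuous;
- (A2) each $f(x,y,\cdot)$ is $\ell$-Lipschitz;
- (A3) $S_0(\mu)\neq\emptyset$ for every $\mu\in M$.

A *selection* is a map with $x(\epsilon,\mu)\in S_\epsilon(\mu)$ for all $\epsilon>0$ and $\mu\in M$. We measure a perturbation by

$$t=\frac{|\epsilon_1-\epsilon_2|+\ell\|\mu_1-\mu_2\|}{\max\{\epsilon_1,\epsilon_2\}}.\tag{1}$$

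The Hausdorff metric is denoted by $H$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. A number is *dyadic* if it equals $2^{-k}$ for an integer $k\ge0$. For a map $A$ into a dual space, put

$$D_A(x,y)=\langle Ax-Ay,x-y\rangle .$$

The map is *monotone* if $D_A\ge0$. Operators are not assumed to be continuous.

The first lemma is the argument of [11].

**Lemma 2.1.** *Under (A1)–(A3), the sets $S_\epsilon(\mu)$ are nonempty, closed and convex, and $H(S_{\epsilon_1}(\mu_1),S_{\epsilon_2}(\mu_2))\le2t$ for $\epsilon_1,\epsilon_2>0$.*

*Proof.* The first assertion follows from (A1) and (A3). Let $r$ be the numerator in (1). By (A2), each $x\in S_{\epsilon_1}(\mu_1)$ lies in $S_{\epsilon_2+r}(\mu_2)$. If $x_0\in S_0(\mu_2)$, concavity gives $(\epsilon_2x+rx_0)/(\epsilon_2+r)\in S_{\epsilon_2}(\mu_2)$. This point is within $2r/(\epsilon_2+r)\le2t$ of $x$. Now exchange the indices. ■

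**Lemma 2.2.** *Let $X$ be reflexive and let $A:B_X\to B_{X^*}$ be monotone. Suppose that $\|x-y\|\le\psi(D_A(x,y))$ for a nondecreasing function $\psi$. Then one can choose a point $p(P)$ in each nonempty closed convex set $P\subset B_X$ so that*

$$\|p(P)-p(Q)\|\le3\psi(2H(P,Q))+2H(P,Q).$$

*Proof.* If $x=\sum\lambda_iy_i$ is a convex combination of points of $P$, then

$$\sum_i\lambda_i\langle Ay_i,y_i-x\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_jD_A(y_i,y_j)\ge0.$$

Hence Fan's KKM lemma [9], applied in the weak topology, gives $p(P)\in P$ with $\langle Ay,y-p(P)\rangle\ge0$ for all $y\in P$.

Write $p=p(P)$, $q=p(Q)$ and $h=H(P,Q)$. Choose $q'\in P$ and $p'\in Q$ within distance $h$ of $q$ and $p$, respectively. Put $y=(2p+q')/3\in P$ and $y'=(2q+p')/3\in Q$. Since $\|(y'-y)-(y-p)\|\le h$, we have $\langle Ay,y'-y\rangle\ge-h$. Similarly, $\langle Ay',y-y'\rangle\ge-h$. Thus $\|y-y'\|\le\psi(2h)$. Finally, $\|3(y'-y)-(q-p)\|\le2h$. ■

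We call $A:W\to W^*$ a *$(\theta,\Lambda)$-operator* on a normed space $W$ if

$$\|Ax\|\le\Lambda\|x\|,\qquad \|x-y\|^2\le D_A(x,y)+\theta^2(\|x\|^2+\|y\|^2)\tag{2}$$

for all $x,y\in W$. The next lemma produces such operators from equilibrium bifunctions in auxiliary variables.

**Lemma 2.3.** *Let a group $\Gamma$ act by linear isometries on $W$, freely on $W\setminus\{0\}$, and affinely on a convex set $K$. Let $\theta>0$ and $\Lambda\ge1$. Suppose that:*

(i) *$\pi:K\to W$ is affine and equivariant, and $\pi(K)\supset B_W$;*

(ii) *$a:K\times K\to[-\Lambda,\Lambda]$ is invariant, affine in its second variable, and zero on the diagonal;*

(iii) *$\|\pi z-\pi z'\|^2\le\theta^2-a(z,z')-a(z',z)$ for all $z,z'\in K$.*

*Then $W$ has an equivariant $(12\theta,24\Lambda)$-operator. If $\Gamma$ is trivial, $W$ also has a monotone $(12\theta,12\Lambda(1+\theta^{-2}))$-operator.*

*Proof.* (a) *A network inequality.* A network consists of finitely many points $x_i\in\frac12B_W$ and finitely many edges $e=(i,j,g)$, $g\in\Gamma$, with weights $c_e>0$. Put $\nabla_e=x_i-gx_j$. Give each edge a reverse $(j,i,g^{-1})$ of the same weight, and let $\sum^{(i)}$ denote summation over the edges and reverses starting at $i$. Set

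$$c_i=\sum\nolimits^{(i)}c_e,\qquad \Delta_i=\sum\nolimits^{(i)}c_e(x_i-gx_j).$$

Isolated vertices may be discarded. We claim that

$$\sum_ec_e(\|\nabla_e\|^2-\theta^2)\le2\Lambda\sum_i\|\Delta_i\|.\tag{3}$$

Let $k_i=2\|\Delta_i\|$. Choose $b_i\in K$ with $\pi b_i=x_i+\Delta_i/k_i$, taking $b_i$ arbitrary if $k_i=0$. Define an affine map on families $z=(z_i)$ in $K$ by

$$(\Phi z)_i=\frac{\sum^{(i)}c_e\,gz_j+k_ib_i}{c_i+k_i}.$$

It preserves the condition that $\pi z_i=x_i$ for all $i$. Start with a family $z^0$ satisfying this condition, and put $z=\frac1n\sum_{l=0}^{n-1}\Phi^lz^0$. By (ii) and telescoping, $|a(z_i,(\Phi z)_i)|\le2\Lambda/n$. Therefore

$$-\sum\nolimits^{(i)}c_e\,a(z_i,gz_j)\le k_i\Lambda+2\Lambda(c_i+k_i)/n.$$

Sum over $i$, use invariance and (iii), and let $n\to\infty$. This proves (3).

(b) *An improvement for trivial $\Gamma$.* Discard loops. Call an edge *long* if $\|\nabla_e\|\ge6\theta$, and let $w$ be the total weight of the long edges. Replace each long edge by three edges of weight $3c_e$, placing two new vertices at its trisection points. The old $\Delta_i$ are unchanged and the new ones vanish.

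Now remove the old vertices one at a time. Let $c_{ij}$ be the current total weight between $i$ and $j$. On removing $i$, add weight $c_{ij}c_{ik}/c_i$ between each two distinct neighbours $j,k$. This adds $(c_{ij}/c_i)\Delta_i$ to $\Delta_j$. It therefore increases neither $\sum\|\Delta_j\|$ nor any remaining $c_j$.

The final network has total weight at most $6w$. It retains the middle edges, which have total weight $3w$ and length at least $2\theta$. By (3), $6\theta^2w\le2\Lambda\sum\|\Delta_i\|$. Since $\|\nabla_e\|\le1$, the original network satisfies

$$\sum_ec_e(\|\nabla_e\|^2-36\theta^2)_+\le\Lambda\theta^{-2}\sum_i\|\Delta_i\|.\tag{4}$$

(c) *Duality.* Consider the equivariant maps $A_0$ from the sphere of radius $1/2$ into $2\Lambda B_{W^*}$. They form a compact convex set in the product weak$^*$ topology, and their values at orbit representatives can be prescribed freely. We seek such a map with

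$$D_{A_0}(x,y)\ge\|x-y\|^2-\theta^2\qquad\text{for all }x,y.$$

After translation by group elements, finitely many weighted pairs form a network on distinct orbit representatives. For this network,

$$\sum_ec_eD_{A_0}(x_i,gx_j)=\sum_i\langle A_0x_i,\Delta_i\rangle .$$

The maximum of the right side is $2\Lambda\sum\|\Delta_i\|$. So, by (3), every finite positive combination of the required inequalities can be satisfied. Separation and compactness give a map satisfying all of them. For trivial $\Gamma$, (4) gives in the same way a map bounded by $\Lambda\theta^{-2}$ with $D_{A_0}(x,y)\ge(\|x-y\|^2-36\theta^2)_+$.

(d) *Extension to $W$.* On the unit sphere put $A_1u=2A_0(u/2)$. It is bounded by $\Lambda_1=4\Lambda$ in the first case and by $\Lambda_1=2\Lambda(1+\theta^{-2})$ in the second. In both cases $D_{A_1}(u,v)\ge\|u-v\|^2-144\theta^2$, and in the second case $A_1$ is monotone.

By freeness and the Hahn–Banach theorem, there is an equivariant map $J:W\to W^*$ with $\|Jx\|=\|x\|$ and $\langle Jx,x\rangle=\|x\|^2$. With $\hat x=x/\|x\|$, define $A0=0$ and

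$$Ax=2\|x\|A_1\hat x+2(\Lambda_1-\langle A_1\hat x,\hat x\rangle)Jx.$$

Then $\|Ax\|\le6\Lambda_1\|x\|$, $\langle Ax,x\rangle=2\Lambda_1\|x\|^2$, and

$$\langle Ax,y\rangle\le2\|x\|\|y\|\bigl(\Lambda_1+\langle A_1\hat x,\hat y-\hat x\rangle\bigr).$$

For nonzero $x,y$ it follows that

$$D_A(x,y)\ge2(\|x\|-\|y\|)^2+2\|x\|\|y\|D_{A_1}(\hat x,\hat y).$$

Compare this with $\|x-y\|^2\le2(\|x\|-\|y\|)^2+2\|x\|\|y\|\|\hat x-\hat y\|^2$. Both assertions follow, the case of a zero vector being immediate. ■

From now on, $\Gamma$ is the free group on two generators, and $\Sigma$ consists of the generators and their inverses. Write $|g|$ for word length. For $s\in\Sigma$, let $\Gamma_s$ be the set of reduced words beginning with $s$.

The group acts by left translation on the space $\mathbb R^{(\Gamma)}$ of finitely supported functions. This action is free away from zero, because $\Gamma$ is torsion free. We write $\sigma(U)=\sum_{g\in U}\sigma(g)$, and $\mathbf 1_g$ denotes a unit coordinate vector.

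**Lemma 2.4.** *For $0<\eta\le1$ there is an invariant norm on $W=\mathbb R^{(\Gamma)}$ such that*

$$|\sigma(\Gamma)|\le\|\sigma\|_W\le\|\sigma\|_1,\qquad|\sigma(\Gamma_s)|\le7\eta^{-1}\|\sigma\|_W,\tag{5}$$

*and $W$ has an equivariant $(C\theta,C\theta^{-10})$-operator for every dyadic $\theta\ge\eta$.*

*Proof.* (a) *The norm.* Choose four disjoint closed arcs $I_s$, $s\in\Sigma$, on a circle, and a point $o$ outside them. Let $\Gamma$ act by orientation-preserving homeomorphisms so that $s$ maps the complement of the interior of $I_{s^{-1}}$ onto $I_s$. By induction on word length, $go\in I_s$ for $g\in\Gamma_s$. We may therefore identify $\Gamma$ with the orbit of $o$, and then $\Gamma_s=\Gamma\cap I_s$.

Consider step functions $F$ on the circle with finitely many jumps, all in $\Gamma$. Their values at the jumps are disregarded. Put

$$\partial F(g)=F(g+)-F(g-),\qquad |F|_j=\max\{2^j\|F\|_\infty,2^{-j}\|\partial F\|_1\}\quad(j\in\mathbb Z).$$

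Define, using finite sums,

$$\|\sigma\|_W=\inf\Bigl\{\Bigl(\|\tau\|_1^2+\sum_j|F_j|_j^2\Bigr)^{1/2}:\ \sigma=\tau+\eta^{-1}\sum_j\partial F_j\Bigr\}.$$

We have $\partial F(\Gamma)=0$. Also, $|\partial F(\Gamma\cap I)|\le2^{1-|j|}|F|_j$ for every closed arc $I$, including a single point. This proves (5) and shows that $\|\cdot\|_W$ is a norm.

(b) *The bifunction.* Let $K$ consist of the families $z=(\tau,(\lambda_j,F_j,h_j)_{j\in\mathbb Z})$ with finitely many nonzero terms, where $\tau,h_j\in\mathbb R^{(\Gamma)}$ and

$$\|\tau\|_1\le2,\quad\sum_j\lambda_j^2\le4,\quad\|F_j\|_\infty\le2^{-j}\lambda_j,\quad|\partial F_j|\le h_j,\quad\|h_j\|_1\le2^j\lambda_j.$$

This set is convex. The map $\pi z=\tau+\eta^{-1}\sum\partial F_j$ satisfies condition (i) of Lemma 2.3.

Put $u_j=2^jF_j/\lambda_j$ and $\nu_j=2^{-j}h_j/\lambda_j$, both being zero if $\lambda_j=0$. Then $\|u_j\|_\infty\le1$, $\|\nu_j\|_1\le1$ and $|\partial u_j|\le4^j\nu_j$. Use the notation

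$$\int F\,d\nu=\sum_g\nu(g)\frac{F(g-)+F(g+)}2 ,$$

and define

$$\begin{aligned}a_0(z,z')={}&\tau(\Gamma)(\tau'-\tau)(\Gamma)+\sum_j\lambda_j(\lambda_j'-\lambda_j)\\&+\sum_j\lambda_j\lambda_j'\Bigl(\int(2u_ju_j'-u_j^2)\,d\nu_j-\int u_j^2\,d\nu_j'\Bigr).\end{aligned}$$

This function is invariant, affine in $z'$, zero on the diagonal, and bounded in absolute value by $32$. Moreover,

$$m:=-a_0(z,z')-a_0(z',z)=\bigl((\tau-\tau')(\Gamma)\bigr)^2+\sum_j(\lambda_j-\lambda_j')^2+\sum_j\lambda_j\lambda_j'q_j,$$

where $q_j=\int(u_j-u_j')^2\,d(\nu_j+\nu_j')\le8$.

(c) *The estimate.* Let $\theta=2^{-k}\ge\eta$ and $w_j=u_j-u_j'$. We can write

$$F_j-F_j'=G_j+\min\{\lambda_j,\lambda_j'\}\,2^{-j}w_j,\qquad|G_j|_j\le|\lambda_j-\lambda_j'|.$$

Let $w_j^1$ be $w_j$ clipped to $[-\theta^2,\theta^2]$, and put $w_j^2=w_j-w_j^1$. The jumps of both functions are bounded in absolute value by $4^j(\nu_j+\nu_j')$. At a jump of $w_j^2$, one of the one-sided values of $|w_j|$ exceeds $\theta^2$. Hence $\|\partial w_j^2\|_1\le2\cdot4^j\theta^{-4}q_j$. It follows that

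$$|2^{-j}w_j^1|_{j+k}\le2\theta,\qquad|2^{-j}w_j^2|_{j-k}\le2\theta+6\theta^{-5}\sqrt{q_j}.$$

Use the three families at levels $j$, $j+k$ and $j-k$ in the definition of the norm. The triangle inequality gives

$$\Bigl\|\eta^{-1}\sum_j\partial(F_j-F_j')\Bigr\|_W\le8\theta+7\theta^{-5}\sqrt m.$$

Next, $\tau-\tau'=(\tau-\tau')(\Gamma)\mathbf 1_o+\partial F$ for a step function with $|F|_0\le8$. Thus $\|\tau-\tau'\|_W\le\sqrt m+8\eta$. Altogether,

$$\|\pi z-\pi z'\|_W^2\le512\theta^2+128\theta^{-10}m.$$

Apply Lemma 2.3 with $a=128\theta^{-10}a_0$. ■

The following construction is the homology cover used in [2].

**Lemma 2.5.** *For every integer $r\ge1$ there is a subset $V$ of a finite Hamming cube, with Hamming metric $d$ and a right action of $\Gamma$, such that:*

(a) *$d(v,vg)=|g|$ whenever $|g|\le4r$;*

(b) *if $d(v,w)\le4r$, then $w=vg$ for some $g$ with $|g|=d(v,w)$.*

*Proof.* Since $\Gamma$ is residually finite, it has a finite quotient whose Cayley graph has girth greater than $4r$. For $g\in\Gamma$, follow the path spelled by $g$ from the identity. Let $\xi(g)$ be the set of edges traversed an odd number of times. Put $V=\xi(\Gamma)$ and $d(v,w)=|v\triangle w|$.

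The vertices of odd degree in $\xi(g)$ determine the endpoint of the path. Hence $\xi(g)g'=\xi(gg')$ defines an action. A reduced word of length at most $4r$ spells a simple path, which proves (a).

If $d(v,w)\le4r$, then $v\triangle w$ is a forest. Its vertices of odd degree are the two endpoints, or there are none if the endpoints coincide. So it is empty or a path between the endpoints, and its label gives (b). ■

Given $L\ge2$, put $\rho=1-1/L$. For $v\in V$ and $s\in\Sigma$, define linear functionals on $\mathbb R^V$ by

$$\kappa_v(\sigma)=\sum_w\rho^{d(v,w)}\sigma(w),\qquad\varphi_{v,s}=L(\kappa_v-\kappa_{vs}).$$

The matrix $(\rho^{d(v,w)})$ is positive definite, being a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. So $(\sigma,\tau)=\sum_v\sigma(v)\kappa_v(\tau)$ is an inner product. Its norm is denoted by $|\cdot|$.

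Since $d(v,w)$ and $d(vs,w)$ differ by one, $|\varphi_{v,s}(\mathbf 1_w)|=\rho^{\min\{d(v,w),d(vs,w)\}}$. Also $|\mathbf 1_v-\mathbf 1_{vs}|^2=2/L$. Therefore

$$|\varphi_{v,s}(\sigma)|\le\|\sigma\|_1,\qquad|\varphi_{v,s}(\sigma)|\le\sqrt{2L}\,|\sigma|.\tag{6}$$

For $|g|\le r$, Lemma 2.5 gives

$$\varphi_{v,s}(\mathbf 1_{vg})=\begin{cases}\rho^{|g|},&g\notin\Gamma_s,\\-\rho^{|g|-1},&g\in\Gamma_s.\end{cases}\tag{7}$$

We now transfer Lemma 2.4 to $V$. It is essential that the error $\beta$ below can be chosen independently of $L$ and $\eta$.

**Lemma 2.6.** *Let $0<\eta\le1$, $L\ge2$ and $0<\beta<1$. There are $r\ge2L$, a set $V$ as in Lemma 2.5, and a norm $\|\cdot\|_*\le2\|\cdot\|_1$ on $\mathbb R^V$ with the following properties.*

(a) *$|\kappa_v(\sigma)|\le2\|\sigma\|_*$ and $|\varphi_{v,s}(\sigma)|\le23\eta^{-1}\|\sigma\|_*$.*

(b) *For every dyadic $\theta\ge\eta$ there is a map $A_*:\mathbb R^V\to(\mathbb R^V)^*$ such that $|\langle A_*\sigma,\tau\rangle|\le C\theta^{-10}\|\sigma\|_*\|\tau\|_*$ and*

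$$\|\sigma-\tau\|_*^2\le D_{A_*}(\sigma,\tau)+C\theta^2(\|\sigma\|_*^2+\|\tau\|_*^2)+C\theta^{-10}\beta(\|\sigma\|_1+\|\tau\|_1)^2.$$

*Proof.* Choose positive integers $k$, then $n$, then $r\ge\max\{k,2L\}$, so that

$$\rho^k+(5^k+1)/n\le\beta^2,\qquad16n^2\rho^r\le\beta^2.$$

Take $V$ from Lemma 2.5 and $W$ from Lemma 2.4. Call a vector in $\mathbb R^V$ *sparse* if its support has at most $2n$ points.

*Step 1: percolation.* Declare each edge $\{v,vs\}$ open with probability $\rho$, independently. For $\sigma\in\mathbb R^V$ and $v\in V$, define a random vector $\sigma^v\in W$ as follows. Put $\sigma^v(g)=\sigma(vg)$ if $|g|\le r$ and the path from $v$ spelled by the reduced word $g$ is open. Otherwise put $\sigma^v(g)=0$.

For an equivariant map $A:W\to W^*$ with $\|Ax\|\le\Lambda\|x\|_W$, set

$$[\sigma,\tau]_A=\mathbb E\sum_{v\in\operatorname{supp}\sigma}\frac{|\sigma(v)|}{\|\sigma^v\|_1}\langle A\sigma^v,\tau^v\rangle.$$

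This is linear in $\tau$, and the random sum has absolute value at most $\Lambda\|\sigma\|_1\|\tau\|_1$. With $J$ as in the proof of Lemma 2.3, put $N(\sigma)=[\sigma,\sigma]_J^{1/2}$. By (5),

$$N(\sigma)^2\le\sum_{v,w}|\sigma(v)||\sigma(w)|\rho^{d(v,w)}\le\|\sigma\|_1^2.\tag{8}$$

Let $U\subset V$ have at most $4n$ points. Call a configuration *regular* for $U$ if no two points of $U$ are joined by an open reduced path with length in $(r,2r]$. Each pair is joined by at most one reduced path of length at most $2r$. Thus regularity fails with probability at most $\beta^2$.

In a regular configuration, being joined by an open path of length at most $r$ is an equivalence relation on $U$. Suppose that $v$ and $vg$ are equivalent, with $|g|\le r$, and that $\sigma$ is supported in $U$. Then $\sigma^v=g\sigma^{vg}$.

Let $R$ contain one point of each class. For $\sigma,\tau$ supported in $U$, put

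$$N_U(\sigma)^2=\mathbb E\Bigl[1_{\rm regular}\sum_{v\in R}\|\sigma^v\|_W^2\Bigr],\qquad[\sigma,\tau]_{A,U}=\mathbb E\Bigl[1_{\rm regular}\sum_{v\in R}\langle A\sigma^v,\tau^v\rangle\Bigr].$$

The weights $|\sigma(v)|/\|\sigma^v\|_1$ sum to one on each class meeting $\operatorname{supp}\sigma$. Equivariance therefore gives

$$|[\sigma,\tau]_A-[\sigma,\tau]_{A,U}|\le\Lambda\beta^2\|\sigma\|_1\|\tau\|_1,\qquad N_U\le N\le N_U+\beta\|\cdot\|_1.\tag{9}$$

*Step 2: the norm.* Put $p(\sigma)=N(\sigma)+\beta\|\sigma\|_1$. Let $\|\cdot\|_*$ be the largest seminorm that is at most $p$ on sparse vectors. Then $\beta\|\cdot\|_1\le\|\cdot\|_*\le2\|\cdot\|_1$.

For sparse $\sigma,\tau$, (9) and the Cauchy–Schwarz inequality give $|[\sigma,\tau]_A|\le\Lambda p(\sigma)p(\tau)$. By maximality,

$$|[\sigma,\tau]_A|\le\Lambda p(\sigma)\|\tau\|_*\qquad(\sigma\text{ sparse},\ \tau\in\mathbb R^V).\tag{10}$$

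Taking $A=J$ and $\tau=\sigma$, we get $N(\sigma)^2\le(N(\sigma)+\|\sigma\|_*)\|\sigma\|_*$. Hence $p(\sigma)\le3\|\sigma\|_*$ for sparse $\sigma$.

For arbitrary $\sigma$, let $\bar\sigma$ retain $n$ coordinates of largest absolute value, or all of them if there are fewer. We claim that

$$\|\sigma-\bar\sigma\|_*\le2\beta\|\sigma\|_1,\qquad p(\bar\sigma)\le9\|\sigma\|_*.\tag{11}$$

We may assume that $\|\sigma\|_1=1$ and $\tau=\sigma-\bar\sigma\ne0$. Then $\|\tau\|_\infty\le1/n$. Sample $v_1,\dots,v_n$ independently from the distribution $|\tau|/\|\tau\|_1$, and put

$$\tilde\tau=\frac{\|\tau\|_1}n\sum_l\operatorname{sgn}(\tau(v_l))\mathbf 1_{v_l}.$$

This vector is sparse and has mean $\tau$. A ball of radius $k$ in $V$ has at most $5^k$ points. So (8) shows that the mean of $N(\tilde\tau)^2$ is at most $1/n+5^k/n+\rho^k\le\beta^2$. By convexity, $\|\tau\|_*\le2\beta$. This is the first inequality in (11). It implies $\|\bar\sigma\|_*\le3\|\sigma\|_*$, which gives the second.

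*Step 3: proof of (a).* For sparse $\sigma$, take $U=\operatorname{supp}\sigma\cup\{v\}$. Then

$$\mathbb E\|\sigma^v\|_W\le N_U(\sigma)+\beta^2\|\sigma\|_1\le p(\sigma).$$

The left side is a seminorm in $\sigma$. Hence it is at most $\|\sigma\|_*$ for all $\sigma$.

By Lemma 2.5 and (7), $\kappa_v(\sigma)$ and $\varphi_{v,s}(\sigma)$ differ, respectively, from

$$\mathbb E\,\sigma^v(\Gamma)\qquad\text{and}\qquad\mathbb E\bigl[\sigma^v(\Gamma)-(1+\rho^{-1})\sigma^v(\Gamma_s)\bigr]$$

by at most $\rho^r\|\sigma\|_1\le\|\sigma\|_*$. Now use (5) and $\rho\ge1/2$.

*Step 4: proof of (b).* Let $A$ be the operator of Lemma 2.4, with bound $\Lambda=C\theta^{-10}\ge1$. Define $\langle A_*\sigma,\tau\rangle=[\bar\sigma,\tau]_A$. The required bound on $A_*$ follows from (10) and (11).

Fix $\sigma,\tau$. Put $b=\|\sigma\|_1+\|\tau\|_1$ and $U=\operatorname{supp}\bar\sigma\cup\operatorname{supp}\bar\tau$. Apply (2) in each class and take expectations:

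$$N_U(\bar\sigma-\bar\tau)^2\le[\bar\sigma,\bar\sigma-\bar\tau]_{A,U}-[\bar\tau,\bar\sigma-\bar\tau]_{A,U}+C\theta^2\bigl(N_U(\bar\sigma)^2+N_U(\bar\tau)^2\bigr).$$

By (9)–(11), the difference of the two brackets is within $C\Lambda\beta b^2$ of $D_{A_*}(\sigma,\tau)$. By (11), the last term is at most $C\theta^2(\|\sigma\|_*^2+\|\tau\|_*^2)$. Finally,

$$\|\sigma-\tau\|_*\le N_U(\bar\sigma-\bar\tau)+4\beta b,\qquad N_U(\bar\sigma-\bar\tau)\le b.$$

These estimates prove (b). ■

The next lemma removes the dependence on the $\ell_1$ norm. It gives finite-dimensional spaces in which stability holds down to accuracy of order $\delta$, but cannot be improved at perturbation size $1/L$.

**Lemma 2.7.** *Let $0<\delta\le1$, $L\ge2$ and $\delta^2L\ge1$. There are a set $V$ as above and a norm $\|\cdot\|$ on $\mathbb R^V$ such that:*

(a) *$\frac13|x|\le\|x\|\le\delta\sqrt L\,|x|$, and $\|\mathbf 1_w\|\le2$ for all $w$;*

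(b) *for every dyadic $\theta\ge\delta$, there is a monotone $(C\theta,C\theta^{-36})$-operator;*

(c) *if probability vectors $x_v\in\mathbb R^V$ satisfy $\sum_wx_v(w)d(v,w)\le L/3$ for every $v\in V$, then $\|x_v-x_{v'}\|\ge c\delta$ for some $v,v'$ with $d(v,v')=1$.*

*Proof.* Choose an integer $Q$ with $2^Q\ge L$. Apply Lemma 2.6 with $\eta=\delta^3$ and $\beta=\delta^{36}64^{-Q}$. For $j\ge0$, put

$$\|\sigma\|_{(j)}=\max\{2^{-j}\|\sigma\|_1,\,4^j\|\sigma\|_*\}.$$

Define

$$\|x\|^2=\inf\Bigl\{\delta^2L|\tau|^2+\sum_{j=0}^Q\|\sigma_j\|_{(j)}^2:\ x=\tau+\sum_{j=0}^Q\sigma_j\Bigr\}.\tag{12}$$

(a) By Lemma 2.6(a),

$$|\sigma|^2\le2\|\sigma\|_1\|\sigma\|_*\le2^{1-j}\|\sigma\|_{(j)}^2.$$

The Cauchy–Schwarz inequality now gives $|x|\le\sqrt5\|x\|$. The other two bounds follow by using only $\tau$, or only $\sigma_0$, in (12).

The same estimate lets us absorb all levels above $Q$ into $\tau$. Thus every finite sequence satisfies

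$$\Bigl\|\sum_{j\ge0}\sigma_j\Bigr\|^2\le2\sum_{j\ge0}\|\sigma_j\|_{(j)}^2.\tag{13}$$

(b) Let $\theta=2^{-k}\ge\delta$, and take $A_*$ from Lemma 2.6(b) with $\theta^3$ in place of $\theta$. Let $K$ be the set of $z=(\tau,\sigma_0,\dots,\sigma_Q)$ for which the expression minimized in (12) is at most $4$. Put $\pi z=\tau+\sum\sigma_j$ and

$$a_0(z,z')=\delta^2L\,(\tau,\tau'-\tau)+\sum_{j=0}^Q16^j\langle A_*\sigma_j,\sigma_j'-\sigma_j\rangle .$$

Then $|a_0|\le C\theta^{-30}$. Set

$$\Theta^2=\delta^2L|\tau-\tau'|^2+\sum_j16^j\|\sigma_j-\sigma_j'\|_*^2.$$

Since $\theta^{-30}\beta\,64^Q\le\theta^6$, Lemma 2.6(b) gives

$$\Theta^2\le-a_0(z,z')-a_0(z',z)+C\theta^6.$$

On the other hand,

$$\|\sigma_j-\sigma_j'\|_{(j+k)}\le\theta\,2^{-j}\|\sigma_j-\sigma_j'\|_1+\theta^{-2}4^j\|\sigma_j-\sigma_j'\|_*.$$

By (12) and (13), $\|\pi z-\pi z'\|^2\le C\theta^2+C_1\theta^{-4}\Theta^2$ for an absolute constant $C_1$. Hence Lemma 2.3 applies to the trivial group and $a=C_1\theta^{-4}a_0$, with error $C\theta$ and bound $C\theta^{-34}$. Its second assertion gives (b).

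(c) For a representation as in (12), (6) and Lemma 2.6(a) give

$$|\varphi_{v,s}(x)|\le\sqrt{2L}\,|\tau|+\sum_j\min\{2^j,\,23\delta^{-3}4^{-j}\}\|\sigma_j\|_{(j)}.$$

Splitting the sum where $2^j$ passes $1/\delta$, we obtain

$$|\varphi_{v,s}(x)|\le C\delta^{-1}\|x\|.\tag{14}$$

We also have

$$\sum_{s\in\Sigma}\varphi_{v,s}(\mathbf 1_w)\ge2-3d(v,w)/L.$$

Indeed, the left side equals $4$ when $w=v$. If $1\le l=d(v,w)\le r$, it equals $3\rho^l-\rho^{l-1}$ by (7), and this is at least $2-3l/L$. If $l>r\ge2L$, it is at least $-4$ by (6), which suffices.

Consequently $\sum_s\varphi_{v,s}(x_v)\ge1$ for every $v$. Since $\varphi_{vs,s^{-1}}=-\varphi_{v,s}$, summation over $v$ gives

$$\#V\le\tfrac12\sum_{v,s}\varphi_{v,s}(x_v-x_{vs})\le C\delta^{-1}\,\#V\max_{v,s}\|x_v-x_{vs}\|.$$

This proves (c). ■

**Theorem 2.1.** *Let $\omega:[0,1]\to[0,1]$ satisfy:*

(i) *$\omega$ is continuous and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$;*

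(ii) *$\omega(t)^2/t$ is nonincreasing on $(0,1]$;*

(iii) *$\omega(t)\ge t^{1/40}$.*

*Put $\omega(t)=1$ for $t>1$. Then there is a separable reflexive Banach space $X_\omega$ with the following properties.*

(a) *There is a monotone map $A:B_{X_\omega}\to B_{X_\omega^*}$ with $\|x-y\|\le C\omega(D_A(x,y))$.*

(b) *Every problem (PSEP) with $E\subset B_{X_\omega}$ satisfying (A1)–(A3) has a selection such that, with $t$ given by (1),*

$$\|x(\epsilon_1,\mu_1)-x(\epsilon_2,\mu_2)\|\le C\omega(t).$$

(c) *For each $t\in(0,1]$ there is such a problem with $\ell=1$ and $M$ finite, given by a linear program over a simplex, for which every selection satisfies*

$$\|x(1,\mu_1)-x(1,\mu_2)\|\ge c\,\omega(t)$$

*for some $\mu_1,\mu_2\in M$ with $\|\mu_1-\mu_2\|=t$.*

*The constants $c,C$ do not depend on $\omega$.*

*Proof.* By (ii), $\omega(bt)\le\sqrt b\,\omega(t)$ for $b\ge1$. For $i\ge1$, put $L_i=2^i$ and $\delta_i=\omega(2^{-i})$. Then $\delta_i^2L_i\ge1$. Let $X_i=\mathbb R^{V_i}$ be the corresponding space from Lemma 2.7, and define

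$$X_\omega=\Bigl(\bigoplus_{i\ge1}X_i\Bigr)_{\ell_2}.$$

This space is separable and reflexive.

(a) Let $R_i:X_i\to X_i^*$ be given by $\langle R_ix,y\rangle=(x,y)$. For dyadic $\theta\ge\delta_i$, let $A_{i,\theta}$ be the operator of Lemma 2.7(b). Put

$$A_i=R_i+\sum_{\theta\ge\delta_i,\ \theta\text{ dyadic}}\theta^{37}A_{i,\theta}.$$

All the summands are monotone, and $\|A_ix\|\le C\|x\|$. Thus $Ax=(A_ix_i)_i$ is monotone and is bounded by $C$ on the unit ball.

Take $x,y$ in that ball and let $m=D_A(x,y)$. The terms $R_i$ give $\sum_i|x_i-y_i|^2\le m$. If $m=0$, then $x=y$. If $m\ge1$, the desired estimate is trivial. Otherwise choose a dyadic $\theta$ with $\omega(m)\le\theta<2\omega(m)$.

By (iii), $m\le\theta^{40}$. Hence (2) gives

$$\sum_{\delta_i\le\theta}\|x_i-y_i\|^2\le\theta^{-37}m+C\theta^2\le C\omega(m)^2.$$

If $\delta_i>\theta$, then $2^{-i}>m$, and (ii) gives $\delta_i^2L_i\le\omega(m)^2/m$. By Lemma 2.7(a),

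$$\sum_{\delta_i>\theta}\|x_i-y_i\|^2\le\frac{\omega(m)^2}m\sum_i|x_i-y_i|^2\le\omega(m)^2.$$

Thus $\|x-y\|\le C\omega(m)$. Dividing $A$ by an absolute constant proves (a).

(b) By (a) and Lemma 2.2, there is a selector on the nonempty closed convex subsets of the unit ball with

$$\|p(P)-p(Q)\|\le C\omega(H(P,Q)).$$

Set $x(\epsilon,\mu)=p(S_\epsilon(\mu))$ and apply Lemma 2.1.

(c) Choose $i$ with $6/t\le L_i<12/t$. Then $\delta_i\ge\omega(t)/4$. Let

$$E_i=\Bigl\{x\in X_i:\ x\ge0,\ \sum_wx(w)=\tfrac12\Bigr\}.$$

By Lemma 2.7(a), this simplex lies in the unit ball. Take

$$M=\{\mu_v:v\in V_i\}\subset\ell_\infty(V_i),\qquad\mu_v(w)=t\,d(v,w),$$

and put $f(x,y,\mu)=\sum_w\mu(w)(y(w)-x(w))$. Conditions (A1)–(A3) hold with $\ell=1$, and $\|\mu_v-\mu_{v'}\|=t\,d(v,v')$.

The minimum of the cost $\mu_v$ over $E_i$ is zero. So for any selection, the probability vectors $x_v=2x(1,\mu_v)$ satisfy

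$$\sum_wx_v(w)d(v,w)\le2/t\le L_i/3.$$

Lemma 2.7(c) completes the proof. ■

**Remark 2.1.** The exponent $1/40$ has not been optimized, and we do not determine which faster moduli occur. There is no restriction on slowness. Every nondecreasing function $\psi:[0,1]\to[0,1]$ tending to zero at zero is dominated by a modulus satisfying (i)–(iii). To obtain one, take a concave modulus $\chi\ge\psi$ with $\chi(t)\ge t$ and $\chi(1)=1$, and put $\omega=\chi^{1/40}$.

**Remark 2.2.** In a superreflexive space, [12] and Lemmas 2.1 and 2.2 give Hölder selections. Hence $X_\omega$ is not superreflexive when $\omega$ decays more slowly than every power. In that case the operator in Theorem 2.1(a) cannot be replaced by the subdifferential of a bounded uniformly convex regularizer.

**Example 2.1.** The function

$$\omega(t)=\Bigl(1+\tfrac1{40}\log\tfrac1t\Bigr)^{-1},\qquad 0<t\le1,$$

with $\omega(0)=0$, satisfies (i)–(iii). Denote its space by $X_{\log}$. In this space the optimal modulus for selections has exact order $1/\log(1/t)$ as $t\to0$. The approximate solution sets themselves are Lipschitz by Lemma 2.1.

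## 3. APPLICATIONS

We specialize Theorem 2.1 to the space $X_{\log}$. Throughout this section, $\omega$ is the modulus of Example 2.1.

### 3.1. Optimization Problems

Let $E\subset B_{X_{\log}}$ and $M$ be as in Section 2. Consider

$$\text{(POP)}\qquad\min\{\phi(x,\mu):x\in E\},$$

where $\phi(\cdot,\mu)$ is convex and lower semicontinuous, and $\phi(x,\cdot)$ is $\ell/2$-Lipschitz. Its approximate solutions are those of (PSEP) with $f(x,y,\mu)=\phi(y,\mu)-\phi(x,\mu)$.

**Corollary 3.1.** (a) *Every such problem has a selection with $\|x(\epsilon_1,\mu_1)-x(\epsilon_2,\mu_2)\|\le C\omega(t)$, where $t$ is given by (1).*

(b) *There is a single such problem, with $\phi$ affine in $x$, for which no selection and no constants $b,\alpha>0$ satisfy*

$$\|x(\epsilon,\mu_1)-x(\epsilon,\mu_2)\|\le b\Bigl(\frac{\|\mu_1-\mu_2\|}{\epsilon}\Bigr)^{\alpha}\qquad\forall\epsilon\in(0,1],\ \forall\mu_1,\mu_2\in M.$$

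*Proof.* Part (a) is Theorem 2.1(b).

For (b), let $E=\{x:2i\,x_i\in E_i\text{ for all }i\ge1\}$, with $E_i$ as in the proof of Theorem 2.1(c). Since $\sum(2i)^{-2}<1$, this is a compact convex subset of the unit ball. For $v\in V_i$, define $\mu_{i,v}\in C(E)$ by

$$\mu_{i,v}(x)=6\cdot2^{-i}\epsilon_i\sum_w2i\,x_i(w)d(v,w).$$

Choose $\epsilon_i\in(0,1]$ so small that $\|\mu_{i,v}\|_\infty\le1/i$ for all $v\in V_i$. Then $M=\{0\}\cup\{\mu_{i,v}\}$ is compact. Put $\phi(x,\mu)=\mu(x)$.

For any selection, the vectors $4i\,x(\epsilon_i,\mu_{i,v})_i$ satisfy the hypothesis of Lemma 2.7(c). Hence there are $v,v'\in V_i$ with

$$\|x(\epsilon_i,\mu_{i,v})-x(\epsilon_i,\mu_{i,v'})\|\ge\frac{c\,\delta_i}i\ge\frac c{i^2},\qquad\frac{\|\mu_{i,v}-\mu_{i,v'}\|_\infty}{\epsilon_i}\le3\cdot2^{-i}.$$

Letting $i\to\infty$ rules out every Hölder estimate. ■

### 3.2. Variational Inequalities

With $E$ and $M$ as above, consider the problem of finding $x\in E$ such that

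$$\text{(PVI)}\qquad\langle T(x,\mu),y-x\rangle+\epsilon\ge0,\qquad\forall y\in E.$$

Suppose that $T(\cdot,\mu):E\to X_{\log}^*$ is continuous, affine and monotone, and that $T(x,\cdot)$ is $\ell/2$-Lipschitz. Suppose also that exact solutions exist. Then the associated bifunction satisfies (A1)–(A3), as shown in [11, Corollary 3.2]. So Theorem 2.1(b) provides selections with modulus $C\omega$.

The next result shows that these selections cannot come from a regularizing operator on the ball that is strongly monotone of power type, whatever the power.

**Corollary 3.2.** *The unit ball of $X_{\log}$ carries a bounded operator $A$ that is uniformly monotone, in the sense that*

$$\inf\{D_A(x,y):\|x-y\|\ge r\}>0\qquad\text{for every }r\in(0,2].$$

*However, no operator $T$ from a ball of positive radius in $X_{\log}$ into $X_{\log}^*$ satisfies*

$$\langle Tx-Ty,x-y\rangle\ge h\|x-y\|^q$$

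*throughout that ball, for any $h>0$ and $q\ge1$.*

*Proof.* The first assertion is Theorem 2.1(a). Suppose that $T$ exists. A monotone operator on a Banach space is locally bounded at interior points of its domain [15]. After restricting, translating and rescaling, we may therefore assume that $T$ maps the unit ball into the dual unit ball, with a different $h>0$.

Lemmas 2.1 and 2.2 then give a selection for every problem satisfying (A1)–(A3), with the common modulus $3(4t/h)^{1/q}+4t$. This contradicts Theorem 2.1(c) as $t\to0$. ■
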